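# Smoothed Approximability of Low Fan-out Overlays for Topic-based Publish/Subscribe Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A publish/subscribe overlay is topic-connected if the subscribers of every topic induce a connected subgraph. Its average and maximum degree can be approximated within a logarithmic factor, and this is best possible in the worst case unless P=NP. We ask whether the barrier survives a little randomness. An adversary picks any workload with a total of $n$ nodes and topics. A rate is drawn uniformly from $[0,\delta]$, and each subscription is cancelled independently at that rate.

For $1/\mathrm{polylog}\,n\le\delta\le1/2$, we give two randomized polynomial-time algorithms whose guarantees hold with probability $1-1/\log n$ over the noise. One approximates the average degree within $O(\log\log n)$ in expectation. The other keeps the expected degree of every individual node within $O(\log\log n)$ of the optimal maximum degree. Both factors are optimal unless NP has randomized quasi-polynomial algorithms. The classical greedy algorithm for the average degree achieves $O((\log\log n)^2)$ in the same model. The largest degree behaves differently. Unless NP $\subseteq$ BPP, it cannot be approximated within $o(\log n/\log\log n)$ for constant $\delta$, or within $o(\log n)$ for $\delta=1/\log n$.

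## I. Introduction

In a topic-based publish/subscribe (pub/sub) system, nodes subscribe to topics and exchange messages over an overlay network. In a *topic-connected overlay* (TCO), a message reaches all subscribers of its topic without passing through any other node [1]. Links are costly to maintain, so the designer wants a TCO of low degree. MinAvg-TCO [1] minimizes the average degree, and MinMax-TCO [2] minimizes the maximum degree. Both problems have logarithmic approximations, and both encode Set Cover.

Chen, Vitenberg and Jacobsen [3] argued that overlay construction should exploit the difference between typical and worst-case workloads. They evaluated their algorithms on randomly drawn subscriptions. They also observed that the optimum is fragile, since a subset of the nodes may need a far higher degree than the whole system, and that the maximum degree is much more sensitive than the average. Their guarantees, however, are no better than logarithmic. This raises a basic question: *is a near-optimal overlay really easier to find when the workload is not entirely adversarial?*

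We study this question through smoothed analysis. The workload may have arbitrary correlations, topic popularities and bulk subscribers. We assume only that its subscriptions are then cancelled independently, at a rate drawn uniformly from $[0,\delta]$. The algorithm sees the resulting workload and competes with the optimum for that workload.

The main contribution of this paper is that such noise reduces the approximation factor exponentially for the average degree and for each node's expected degree, but not for the largest degree. Table I gives the bounds for $\delta=1/\log n$.

**TABLE I.** Best polynomial-time approximation factors. The lower bounds assume that NP has no randomized quasi-polynomial algorithms. The $\log\log n$ upper bounds hold with probability $1-1/\log n$ over the noise, in expectation over the algorithm's coins.

| Quantity bounded | Worst case | Smoothed, $\delta=1/\log n$ |
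|---|---|---|
| Average degree | $\Theta(\log n)$ | $\Theta(\log\log n)$ |
| Each node's expected degree, against the optimal maximum degree | $\Theta(\log n)$ | $\Theta(\log\log n)$ |
| Maximum degree | $\Theta(\log n)$ | $\Theta(\log n)$ |

The second row has an operational meaning. A system that resamples its overlay periodically gives every node a near-optimal fan-out on average over time. The third row shows that the same bound cannot be achieved efficiently for all nodes at once.

The upper bounds rest on redundancy: an overlay that stays topic-connected under noise has few small cuts, even if it was chosen after the noise was seen. Three obstacles arise in proving and using this.

First, the cuts of one topic do not fail independently, because they may all rely on one hub. We therefore cancel the endpoints on the *inner* side of each cut. Cuts with nothing behind their inner endpoints are counted node by node.

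Second, this argument shows redundancy only in the workload *before* the noise, which the algorithm never sees. We need a cheap overlay for a slightly noisier workload than the input, and the optimum is not monotone under cancellations. A pigeonhole argument over the rate provides one. This is the only place where the rate has to be random.

Third, redundancy must be turned into an algorithm with a guarantee for each node. We show that a redundant overlay loses little when its links fail at random. A convex program then finds an equally good random overlay, and representative nodes join the components that remain.

Our algorithms are centralized, and we make no attempt to optimize their polynomial running time.

## II. Related Work

Chockler et al. [1] introduced MinAvg-TCO and the greedy algorithm GM, which has a logarithmic ratio. Angluin, Aspnes and Reyzin [4] proved an $\Omega(\log n)$ lower bound, and Hosoda et al. [5] proved LOGAPX-completeness. Onus and Richa gave a logarithmic approximation for MinMax-TCO [2] and studied both objectives together [6]. Later work considers partial overlays under degree budgets [7] and fault-tolerant overlays [8]. In [8], redundancy is a requirement, whereas here it is a consequence of noise. Joining components through representative nodes comes from [3]. We know of no earlier smoothed analysis of either problem.

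Smoothed analysis is due to Spielman and Teng [9]. Rubinstein and Zhao [10] randomize a single parameter, the budget, in submodular maximization. Covering problems with identically distributed independent entries were analyzed by Telelis and Zissimopoulos [11] and by Arpino, Dmitriev and Grometto [12]. Our union bound over overlays is a first-moment argument of the kind used in [12]. In our setting the underlying instance is arbitrary and the constraints are connectivity constraints.

We also use the strong components of Benczúr and Karger [13] and the convex rounding of Dughmi, Roughgarden and Yan [14]. The proof of Theorem 3 combines an $\varepsilon$-net argument [15] with the replication of client nodes used in [5].

## III. Background

A *workload* consists of a node set $V$, a topic set $T$, and a subscriber set $V_t\subseteq V$ for each $t\in T$. Let $n=|V|+|T|\ge10$ and $\ell=\lceil\ln n\rceil$. A graph $G$ on $V$ is a TCO if each nonempty $G[V_t]$ is connected. For a workload $J$, let $M_{OPT}(J)$ be the least number of edges of a TCO, and $D_{OPT}(J)$ the least maximum degree. We write $\mathrm{vol}_G(U)=\sum_{u\in U}\deg_G(u)$.

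The *contribution* of a node pair to an overlay is the number of topics in which it would join two components. GM starts from the empty overlay and repeatedly adds a pair of largest contribution until it has a TCO.

**Definition 1** (Smoothed workload). *For a workload $I$, let $I^\rho$ be obtained by cancelling each subscription independently with probability $\rho$. For $0<\delta\le1/2$, the $\delta$-smoothed version of $I$ is $J=I^\rho$, where $\rho$ is uniform in $[0,\delta]$. An algorithm is given $J$ and $\delta$, but neither $I$ nor $\rho$.*

We use the following known results.

- **F1** [16]. A $j$-edge-connected multigraph has $\lfloor j/2\rfloor$ edge-disjoint spanning trees.
- **F2** [14, Lemma 4.2]. Let $f$ be a nonnegative combination of matroid rank functions. Let $S_x$ contain each element $e$ independently with probability $1-\exp(-x_e)$. Then $\mathbb E f(S_x)$ is concave in $x$.
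- **F3** [17]. Consider a convex function on a box of diameter $d$, with unbiased gradient estimates of norm at most $g$. Then $K$ steps of projected stochastic gradient descent find a point with expected error $O(dg/\sqrt K)$.
- **F4** [18]. Let at most $n$ experts receive gains in $[0,1]$ for $K\ge\ln n$ rounds. In each round, give each expert a normalized weight proportional to $\exp(\sqrt{\ln n/K}\cdot\text{its past gain})$. Then no expert's total gain exceeds the total weighted gain by more than $2\sqrt{K\ln n}$.
- **F5** [19], [20]. There is a constant $\kappa>0$ for which the following is NP-hard. Given an integer $R$ and a family $\mathcal S$ covering a set $X$, with $N=|X|+|\mathcal S|$, distinguish whether some cover has at most $R$ sets (YES) or every cover has more than $\kappa R\ln N$ sets (NO). By taking disjoint copies, we may assume $\sqrt N\le R\le N$.

## IV. Overlay Construction for Smoothed Workloads

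This section proves the following result.

**Theorem 1** (Upper bounds). *Let $\delta,\varepsilon\in[1/n,1/2]$ and $L=\ln\frac{\ln n}{\delta\varepsilon}$. Let $J$ be the $\delta$-smoothed version of any workload. Each of the following holds with probability at least $1-\varepsilon$ over $J$.*

*(a) Algorithm 1 with unit weights returns a TCO $H$ with $\mathbb E|E(H)|=O(L)\cdot M_{OPT}(J)$.*

*(b) Algorithm 2 returns a TCO $H$ with $\mathbb E\deg_H(v)=O(L)\cdot D_{OPT}(J)$ for every node $v$.*

*(c) GM returns a TCO with $O(L\log\log n)\cdot M_{OPT}(J)$ edges.*

*Algorithms 1 and 2 are run with the parameter $\gamma$ of Lemma 2. They take polynomial time and always return a TCO. The expectations are over their own coins.*

### A. Noise Forces Redundancy

Fix a workload $J$ and a parameter $\gamma\in(0,1/2]$. Some pairs are almost certain to become the only two subscribers of some topic. Call a pair $e$ *forced* if

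$$\sum_{t:\,e\subseteq V_t}\gamma^{|V_t|-2}\ge28\ell,$$

and let $F$ be the set of forced pairs.

Let $G$ be a graph on $V$. A *side* is a pair $(t,C)$ with $\emptyset\ne C\subsetneq V_t$. Its *boundary* consists of the edges of $G$ between $C$ and $V_t\setminus C$. The side is *$j$-weak* if it has at most $j$ boundary edges. A node of $C$ on no boundary edge is *interior*. A family of sides is *disjoint* if its sets within each topic are disjoint, and it *lies in $U$* if all its sets are subsets of $U$.

**Definition 2** (Robust overlay). *A TCO $G$ of $J$ is $\gamma$-robust if the following hold for all integers $j\ge1$.*

*(R1) $G$ contains $F$.*

*(R2) For every $U\subseteq V$, a disjoint family of $j$-weak sides that lies in $U$, each side having an interior node, has at most $96\ell\gamma^{-j}\mathrm{vol}_G(U)$ members.*

*(R3) For every node $u$, there are at most $32\ell\gamma^{-j}\deg_G(u)$ topics $t$ with $u\in V_t$ such that $u$ has at most $j$ neighbors in $V_t$ and a non-neighbor in $V_t\setminus\{u\}$.*

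**Lemma 1** (Noise forces robustness). *Let $\gamma\le\sigma\le1/2$. With probability at least $1-5n^{-5}$ over $J^\sigma$, every graph that is a TCO of both $J$ and $J^\sigma$ is $\gamma$-robust for $J$.*

*Proof:* Under $J^\sigma$, any two given subscriptions are kept, and at most $j$ other given ones are cancelled, with probability at least $\gamma^j/4$.

(R1) Each topic containing a pair $e$ is reduced to exactly $e$ with probability at least $\gamma^{|V_t|-2}/4$. If $e$ is forced, this happens for some topic except with probability $\exp(-7\ell)\le n^{-7}$. Every TCO of $J^\sigma$ then contains $e$. A union bound over the pairs gives failure probability at most $n^{-5}$.

For the other two properties, note that a node isolated in a TCO of $J$ shares no topic with another node. Such nodes can be ignored. We may also assume $j\le n$, since the counts in (R2) and (R3) never exceed $n^2$.

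(R2) Let $A=\{(u,v):u\in U,\ uv\in E(G)\}$ and $k=|A|=\mathrm{vol}_G(U)\ge1$. The set $A$ determines $U$ and the boundary of every side lying in $U$. Fix $A$ and $j$ for which a family violating (R2) exists, and fix one such family.

Suppose that topic $t$ has $r\ge1$ members in the family. If $r=1$, let $C$ be its set and choose any $b\in V_t\setminus C$. If $r\ge2$, form $\lfloor r/2\rfloor$ disjoint pairs of members. In each pair, let $C$ be the first set and choose $b$ in the second.

For each chosen $(C,b)$, fix an interior node $a\in C$. Consider the event that $a$ and $b$ keep topic $t$ while all non-interior nodes of $C$ cancel it. This event has probability at least $\gamma^j/4$, and it separates $a$ from $b$ in topic $t$.

Each topic supplies at least $r/3$ events. All events concern disjoint sets of subscriptions, so they are independent. The probability that none occurs is at most

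$$\exp\left(-\frac{96\ell\gamma^{-j}k}{3}\cdot\frac{\gamma^j}{4}\right)\le n^{-8k}.$$

If one occurs, no graph with this set $A$ is a TCO of $J^\sigma$. There are at most $n^{2k+1}$ choices of $(A,j)$ with $|A|=k$. Summing over $k$ gives failure probability at most $2n^{-5}$.

(R3) Fix $u$, its set of $k\ge1$ neighbors, and $j$, such that (R3) is violated. For each counted topic, consider the event that $u$ and one fixed non-neighbor keep the topic while all neighbors of $u$ cancel it. Each such event disconnects its topic. The events are independent, so none occurs with probability at most $n^{-8k}$. There are at most $n^{k+2}$ choices, which again gives failure probability at most $2n^{-5}$. ■

To apply Lemma 1 to the input, we need a noisier workload whose optimum is not much larger.

**Lemma 2** (A near-optimal robust overlay). *Let $\delta,\varepsilon$ and $J$ be as in Theorem 1. Set $\Lambda=\lceil8\log_2n/\varepsilon\rceil$ and $\gamma=\delta/\Lambda$. Fix either the number of edges or the maximum degree as the objective. With probability at least $1-\varepsilon$, the workload $J$ has a $\gamma$-robust TCO whose objective is at most three times the optimum.*

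*Proof:* Give each subscription of $I$ an independent uniform label in $[0,1]$, and let $I^\rho$ keep those with labels above $\rho$. Write $\rho=\xi+i\gamma$, where $\xi\in[0,\gamma)$ and $i\in\{0,\dots,\Lambda-1\}$ are independent and uniform. Put $J_k=I^{\xi+k\gamma}$ for $0\le k<\Lambda$, so that $J=J_i$.

Call $k$ *bad* if $OPT(J_{k'})>2\,OPT(J_k)$ for all $k'>k$. The optimum is an integer in $[0,n^2]$, and it more than doubles from each bad index to the next. Hence at most $2\log_2n+2\le4\log_2n$ indices are bad. The index $i$ is independent of $\xi$ and the labels, so it is bad with probability at most $\varepsilon/2$.

Given $\xi$, $i$ and $J$, each $J_k$ with $k>i$ is distributed as $J^\sigma$, where $\sigma=(k-i)\gamma/(1-\rho)\in[\gamma,1/2]$. The conclusion of Lemma 1 holds for all these $k$ except with probability $5\Lambda n^{-5}\le\varepsilon/2$.

If neither failure occurs, choose $k>i$ with $OPT(J_k)\le2\,OPT(J)$. The union of optimal overlays for $J$ and $J_k$ is the required TCO. ■

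### B. Robust Overlays under Link Failures

In this subsection, $G$ is a $\gamma$-robust TCO of $J$. Call a topic *open* if its subscribers include a pair that is not forced.

**Lemma 3** (Few weak sides). *Consider a disjoint family of $j$-weak sides.*

*(a) If it lies in $U$ and no member has a forced boundary edge, it has at most $156\ell\gamma^{-2j}\mathrm{vol}_G(U)$ members.*

*(b) If all its topics are open, it has at most $440j\ell\gamma^{-2j}|E(G)|$ members.*

*Proof:* For (b), take $U=V$. Members with an interior node are counted by (R2).

A member $(t,C)$ without an interior node has $|C|\le j$, so any $u\in C$ has at most $2j-1$ neighbors in $V_t$. If $|V_t|>2j$, then $u$ also has a non-neighbor in $V_t$. Distinct members give distinct pairs $(t,u)$, so (R3) bounds these members by $32\ell\gamma^{-2j}\mathrm{vol}_G(U)$.

The remaining members belong to *small* topics, those with $|V_t|\le2j$. By the definition of $F$, an unforced pair lies in at most $28\ell\gamma^{-2j}$ small topics.

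In (a), each member has an unforced boundary edge $uv$ with $u\in C\subseteq U$, and the triple $(t,u,v)$ identifies the member. This adds at most $28\ell\gamma^{-2j}\mathrm{vol}_G(U)$ members.

In (b), choose an unforced pair in each small open topic. The pair is an edge of $G$ for at most $28\ell\gamma^{-2j}|E(G)|$ topics. It is a non-edge for at most $64\ell\gamma^{-2j}|E(G)|$ topics, by (R3). Each small topic has at most $2j$ members. The total is at most $(256+184j)\ell\gamma^{-2j}|E(G)|$. ■

For a graph $H$, a set $U\subseteq V$ and a nonempty topic $t$, identify all nodes of $V_t\setminus U$ in $H[V_t]$. Count the resulting components and subtract one. Let $\phi_U(H)$ be the sum of these numbers over all nonempty topics.

**Lemma 4** (Reliability). *Let $q=(\gamma^{16}/(624\ell))^3$. Let $H$ consist of $F$ together with each other edge of $G$ independently with probability $1-q$. Then $\mathbb E\phi_U(H)\le\mathrm{vol}_G(U)$ for every $U\subseteq V$.*

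*Proof:* Form a connected multigraph $\Gamma_t$ from $G[V_t]$ by identifying $V_t\setminus U$ and contracting the forced edges. We build nested partitions of its vertices, as in [13]. Let $\mathcal P_1(t)$ have a single part. To obtain $\mathcal P_j(t)$ from $\mathcal P_{j-1}(t)$, keep splitting parts along internal cuts with fewer than $j$ edges until no such cut remains. Every part of $\mathcal P_j(t)$ is then a single vertex or induces a $j$-edge-connected multigraph. For large $j$, all parts are single vertices.

If $\mathcal P_j(t)$ has $r\ge2$ parts, at most $(j-1)(r-1)$ edges run between them. More than $r/2$ parts therefore have at most $4j$ boundary edges. Discard the part containing $V_t\setminus U$, if there is one. At least $(r-1)/2$ disjoint $4j$-weak sides remain. They lie in $U$ and have no forced boundary edge. Lemma 3(a) gives

$$\sum_t(|\mathcal P_j(t)|-1)\le312\ell\gamma^{-8j}\mathrm{vol}_G(U).\tag{1}$$

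For a part $P\in\mathcal P_j(t)$, let $Q_P$ be the multigraph induced by $P$, with each part of $\mathcal P_{j+1}(t)$ shrunk to a vertex. If $Q_P$ has more than one vertex, it is $j$-edge-connected. By F1, it has $\max(1,\lfloor j/2\rfloor)\ge j/3$ edge-disjoint spanning trees.

Reveal the edges of $H$ in $Q_P$ one tree at a time. If there are currently $c$ components, the next tree has $c-1$ edges that together join them all. Each is missing with probability $q$. Thus each tree multiplies the expectation of $c-1$ by at most $q$. The final count $c_P$ satisfies

$$\mathbb E[c_P-1]\le q^{j/3}(|V(Q_P)|-1).$$

Adding $c_P-1$ edges to each $Q_P$ makes all of them connected. By downward induction on $j$, this also connects $\Gamma_t$. Hence $\phi_U(H)\le\sum_{t,j,P}(c_P-1)$. Applying (1) with $j+1$ yields

$$\mathbb E\phi_U(H)\le312\ell\,\mathrm{vol}_G(U)\sum_{j\ge1}q^{j/3}\gamma^{-8(j+1)}\le312\ell\,\mathrm{vol}_G(U)\sum_{j\ge1}(624\ell)^{-j}\le\mathrm{vol}_G(U).\qquad■$$

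### C. Sampling and Combining

We first solve a weighted problem. For $w\in[0,1]^V$, let $\mathrm{cost}_w(H)=\sum_vw_v\deg_H(v)$. For a component $C$ of $H[V_t]$, let $w(C)$ be the least weight of its nodes. Define

$$\Phi_w(H)=\sum_{t:V_t\ne\emptyset}\Big(\sum_Cw(C)-\min_Cw(C)\Big)=\int_0^1\phi_{U_\theta}(H)\,d\theta,\qquad U_\theta=\{v:w_v>\theta\}.\tag{2}$$

The equality holds because $C\subseteq U_\theta$ exactly when $w(C)>\theta$.

Let $L_0=\ln(1/q)=O(\log(\ell/\gamma))$, and let $x$ assign a value in $[0,L_0]$ to each node pair. Let $H_x$ consist of $F$ together with each pair $e$ independently with probability $1-\exp(-x_e)$. Algorithm 1 minimizes

$$\Psi(x)=\sum_{uv}(w_u+w_v)x_{uv}+2\,\mathbb E\Phi_w(H_x).$$

**Algorithm 1** Overlay construction for given node weights

```
buildWeighted(J, γ, w)
1: if no topic has two subscribers then return the empty overlay
2: F ← the forced pairs of J
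3: x ← a minimizer of Ψ, up to expected additive error 1
4: H ← a sample of H_x
5: for all t ∈ T do
6:     pick a lightest node in each component of H[V_t] as its representative
7:     E_t ← a path through the representatives in order of weight
8: return H together with all E_t
```

**Lemma 5** (Correctness, running time and cost). *For $\gamma\ge1/\mathrm{poly}(n)$, Algorithm 1 returns a TCO in polynomial time. For every $\gamma$-robust TCO $G$, the expected cost of the output is at most $(L_0+3)\,\mathrm{cost}_w(G)+1$.*

*Proof:* Lines 5–7 connect every topic.

As a function of an edge set $S$, the quantity $\phi_U(F\cup S)$ is a constant minus a sum of graphic matroid ranks. By (2) and F2, $\Psi$ is convex. Its partial derivatives are

$$\frac{\partial\Psi}{\partial x_{uv}}=w_u+w_v-2\,\mathbb E[\Phi_w(H_x)-\Phi_w(H_x+uv)].$$

One sample of $H_x$ gives an unbiased gradient estimate whose coordinates have absolute value at most $2n$. Thus F3 implements Line 3 in polynomial time.

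A path through representatives of weights $w_1\le\dots\le w_r$ costs at most $2(w_2+\dots+w_r)$. All paths together therefore cost at most $2\Phi_w(H)$. Since $1-\exp(-x_e)\le x_e$, the output has expected cost at most $\mathrm{cost}_w(F)+\min\Psi+1$.

By (R1), $\mathrm{cost}_w(F)\le\mathrm{cost}_w(G)$. Let $x$ equal $L_0$ on the edges of $G$ and zero elsewhere. Then $H_x$ is the random graph of Lemma 4, and (2) gives

$$\Psi(x)\le L_0\,\mathrm{cost}_w(G)+2\int_0^1\mathrm{vol}_G(U_\theta)\,d\theta=(L_0+2)\,\mathrm{cost}_w(G).\qquad■$$

Lemma 5 holds for all weights against the same $G$. Algorithm 2 uses this to move load away from the nodes that carried it in earlier rounds.

**Algorithm 2** Balancing the expected degrees

```
buildBalanced(J, γ)
1: K ← ⌈4 n² ln n⌉
2: for k = 1 to K do
3:     w_v ← exp( √(ln n / K) · Σ_{i<k} deg_{H_i}(v) / n )  for all v
4:     normalize w to sum to 1
5:     H_k ← buildWeighted(J, γ, w)
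6: return H_k for a uniformly random k
```

*Proof of Theorem 1(a) and (b):* If no topic has two subscribers, the output is empty. Otherwise both optima are at least 1. For the $\gamma$ of Lemma 2, we have $L_0=O(L)$.

With unit weights, the cost is twice the number of edges. Part (a) follows from Lemmas 2 and 5.

For (b), Lemma 2 provides a robust $G$ of maximum degree at most $3D_{OPT}(J)$. Let $w^k$ be the weights of round $k$. Applying F4 to the gains $\deg_{H_k}(v)/n$ gives, for every $v$,

$$\frac1K\sum_k\deg_{H_k}(v)\le\frac1K\sum_k\mathrm{cost}_{w^k}(H_k)+1.$$

Each $w^k$ sums to 1, so $\mathrm{cost}_{w^k}(G)\le3D_{OPT}(J)$. Taking expectations and using Lemma 5 bounds the expected degree of $v$ by $3(L_0+3)D_{OPT}(J)+2$. ■

The same argument gives a guarantee with no randomness in the input. It says that the algorithms can do badly only on workloads whose optimum is unstable under noise.

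**Corollary 1** (Arbitrary workloads). *Let $J$ be any workload and $\gamma\in[1/n,1/2]$. Let $M'$ and $D'$ be medians of $M_{OPT}(J^\gamma)$ and $D_{OPT}(J^\gamma)$. Algorithm 1 with unit weights uses $O(\log(\ell/\gamma))(M_{OPT}(J)+M')$ edges in expectation. Algorithm 2 gives each node expected degree $O(\log(\ell/\gamma))(D_{OPT}(J)+D')$.*

*Proof:* For either objective, some outcome of $J^\gamma$ satisfies the conclusion of Lemma 1 and has optimum at most the median. Use the union of optimal overlays for $J$ and for this outcome as $G$. ■

### D. The Greedy Algorithm

GM is not told anything about the noise, yet it benefits from the same redundancy.

*Proof of Theorem 1(c):* Take $G$ from Lemma 2, with $1\le M=|E(G)|\le3M_{OPT}(J)$; the case $M=0$ is trivial. Put $\beta=440\ell\gamma^{-3}$. By Lemma 3(b), a disjoint family of $j$-weak sides in open topics has at most $M\beta^j$ members.

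Let $\phi$ be the sum, over open topics, of the current number of components minus one. GM adds at most $|F|\le M$ forced pairs. When it adds an unforced pair, every topic containing that pair is open. Then $\phi$ falls by the pair's full contribution, which is at least the contribution of any edge of $G$.

Suppose $\phi\ge2M\beta^j$ for some $j\ge1$. The components of the disconnected open topics form a disjoint family of at least $\phi$ sides. At least $\phi/2$ of them have more than $j$ boundary edges in $G$. An edge lies on at most two boundaries per topic, so some edge of $G$ has contribution at least $j\phi/(4M)$. Therefore at most $1+4M\ln\beta/j$ unforced pairs are added while $2M\beta^j\le\phi<2M\beta^{j+1}$.

Every side is $M$-weak, so $\phi\le M\beta^M$. Also $\phi\le n^2$. Only $j\le\min(M,2\ln n)$ can thus occur, and these ranges account for $O(M\ln\beta\cdot\log\log n)$ additions.

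Since $G$ is a TCO, some edge of $G$ always has contribution at least $\phi/M$. Once $\phi<2M\beta$, another $O(M\ln\beta)$ unforced additions bring $\phi$ down to $M$, and at most $M$ more bring it to zero. After that, only forced pairs have positive contribution. Finally, $\ln\beta=O(L)$. ■

## V. Limits of Smoothing

In this section, $\delta=\delta(n)\in(0,1/2]$ is efficiently computable. Both reductions start from F5 with $N$ large, and generate the noise themselves. They work for each fixed rate $\rho\le\delta$.

A *box* is a group of $\lambda$ nodes with identical subscriptions. Given a graph on boxes, its *frame* links every two nodes in the same box or in adjacent boxes. The noisy workload is *intact* if each box retains a subscriber of each of its topics. A given box loses a given topic with probability at most $2^{-\lambda}$. In an intact workload, the surviving subscribers of $t$ in any connected set of boxes subscribing to $t$ are connected in the frame.

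### A. The Maximum Degree Remains Hard

**Theorem 2** (Maximum degree). *There is a constant $c>0$ with the following property. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm, given the $\delta$-smoothed version $J$ of an arbitrary workload, returns with probability $2/3$ a TCO of maximum degree at most*

$$\frac{c\ln n}{1+\ln\ln n/\ln(1/\delta)}\cdot D_{OPT}(J).$$

The idea is to let many small regions depend on a few shared links. Each region can repair the topics that noise takes from those links. It cannot repair all of its topics if the links it needs were never built.

*Proof:* Put $\lambda=\lceil20\log_2N\rceil$, $A=\lceil R\ln N\rceil$ and $P=N^6$. The topics are the triples $(i,y,a)\in[P]\times X\times[A]$.

The *left* boxes form a rooted tree in which every box has at most $\lceil N^{1/4}\rceil$ children. There are $P$ boxes at depth 24, indexed by $i\in[P]$. Below box $i$ there are $|X|$ leaves at depth 28, indexed by $(i,y)$. A left box subscribes to $(i,y,a)$ if it lies on the path from the root to leaf $(i,y)$. This path has 29 boxes.

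The *right* boxes are of three kinds.

1. For each $S\in\mathcal S$, there is a path of boxes $(S,y)$, $y\in S$. Each subscribes to $[P]\times S\times[A]$.
2. For each $y\in X$, a path runs through the boxes $(S,y)$ with $S\ni y$. It continues through new boxes $(y,a)$, $a\in[A]$, each subscribing to $[P]\times\{y\}\times[A]$.
3. Attached to each box $(y,a)$ is a path of boxes $(y,a,i)$, $i\in[P]$. Each subscribes to $[P]\times\{y\}\times\{a\}$.

Call the nodes of the third kind *narrow*, and the other right nodes *wide*. There are at most $N^3$ wide nodes. There are at most $N^{19}$ box–topic pairs, so the workload is intact with probability at least $1-1/N$. In that case, the frame connects the left subscribers of each topic, and separately its right subscribers. The frame has degree $O(\lambda N^{1/4})=O(R/\lambda)$. Also $n=N^{\Theta(1)}$.

*YES case.* Let $h=\lceil3\ln\ln N/\ln(1/\delta)\rceil\le\lambda$. For each set $S$ of a cover of size at most $R$, add $h$ node-disjoint links between the root box and one box $(S,y)$. Assign the root endpoints cyclically, so that each root node receives at most $\lceil Rh/\lambda\rceil$ links.

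A link loses an endpoint in a given topic with probability at most $2\delta-\delta^2\le\delta^{1/3}$. The left and right subscribers of a topic are therefore left unjoined with probability at most $\delta^{h/3}\le1/\ln N$.

For each unjoined topic $(i,y,a)$, link a uniformly random surviving subscriber in leaf $(i,y)$ to a surviving subscriber in box $(y,a,i)$. Each narrow box receives at most one such link. By symmetry, a given leaf node is chosen with probability at most $1/(\lambda\ln N)$ for each of its $A$ topics, independently across topics. Since $R/\lambda=N^{\Omega(1)}$, Chernoff's bound and a union bound show that every leaf node receives $O(R/\lambda)$ links with probability $1-o(1)$. Thus $D_{OPT}=O(Rh/\lambda)$ with probability $1-o(1)$.

*NO case.* Suppose the workload is intact, and consider a TCO of maximum degree $\Delta<A$. The wide nodes have at most $N^3\Delta<P$ links in total. Hence, for some $i$, no node in the subtree rooted at box $i$ is adjacent to a wide node.

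The proper ancestors of box $i$ have at most $24\lambda\Delta$ links. For each wide node, the second coordinates of its topics lie in a single set of $\mathcal S$. If $24\lambda\Delta\le\kappa R\ln N$, the sets belonging to the wide neighbors of these ancestors miss some $y\in X$.

Each of the $A$ topics $(i,y,a)$ then needs a link from the root-to-$(i,y)$ path to a narrow subscriber. A narrow node serves only one value of $a$, so $29\lambda\Delta\ge A$. In every case, $\Delta=\Omega(R\ln N/\lambda)$.

The two cases differ by a factor of $\Omega(\ln N/h)$. For small enough $c$, the degree of the algorithm's output distinguishes them with bounded error. ■

For $\delta=1/\log n$, this matches the logarithmic upper bound of [2].

### B. The Doubly Logarithmic Factor Is Necessary

**Theorem 3** (Average and expected degree). *There is a constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm achieves guarantee (a) or (b) of Theorem 1 with $\varepsilon=1/2$ and factor $c\ln\ln n$.*

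*Proof:* Suppose that such an algorithm exists. We use it to cover $X$ in stages. Let $Z\ne\emptyset$ be the set of elements still uncovered. Put $B=\lceil\ln^3N\rceil$, $s=RB$ and $\lambda=20B$. Draw $y_1,\dots,y_s$ independently and uniformly from $Z$.

Let $P=64^B$ for guarantee (a), and $P=1$ for guarantee (b). There are $P$ *client* nodes. Client $k$ subscribes to the topics $(k,i)$, $i\in[s]$.

For each $S\in\mathcal S$, create a path of $4^B\ge s$ boxes, all subscribing to every $(k,i)$ with $y_i\in S$. For each $i$, join the $i$-th boxes of the sets containing $y_i$ in a path. There are at most $8^B$ box nodes, and the frame has degree at most $5\lambda$. We have $n=2^{\Theta(B)}$, so the assumed factor is $\alpha=O(c\ln\ln N)$.

With probability $1-o(1)$, the workload is intact. The frame then connects all non-client subscribers of each topic.

Assume the YES case. Split $[s]$ into at most $2R$ groups of size at most $B$, such that the elements $y_i$ of each group lie in one set. Fix a client and a group. Each node on that set's path keeps all the corresponding topics with probability at least $2^{-B}$. Some node does so except with probability $\exp(-2^B)$.

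With probability $1-o(1)$, the frame and at most $2R$ links per client therefore form a TCO. This gives $M_{OPT}\le3RP$ when $P=64^B$, and $D_{OPT}\le2R$ when $P=1$. By Markov's inequality, with probability at least $1/5$ the algorithm returns a TCO in which some client has at most $6\alpha R$ links to box nodes. The sets of those box nodes cover every $y_i$ whose topic the client kept.

Now fix a client and a collection of at most $6\alpha R$ sets that misses more than a $1/\ln N$ fraction of $Z$. Each index $i$ is independently both kept and uncovered with probability at least $1/(2\ln N)$. So the collection covers all kept indices with probability at most $\exp(-R\ln^2N/2)$. There are only $\exp(O(R\ln N\ln\ln N))$ choices of client and collection.

Hence, with probability at least $1/6$, we obtain at most $6\alpha R$ sets that shrink $Z$ by a factor of $\ln N$. Success can be checked, so we try each stage up to $N$ times. With probability $1-o(1)$, at most $\ln N/\ln\ln N+2$ stages cover $X$, using $O(cR\ln N)$ sets in total. For small $c$, this is at most $\kappa R\ln N$, which is impossible in the NO case. The whole procedure takes time $2^{O(\ln^3N)}$. ■

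Without noise, a simpler form of this construction gives the worst-case lower bounds in the last two rows of Table I. Use one client, one topic per element of $X$, and paths of $|X|$ single-node boxes. Then $D_{OPT}\le\max(R,5)$ in the YES case, while the client needs more than $\kappa R\ln N$ links in the NO case.

## VI. Conclusions

Cancelling subscriptions at a random rate in $[0,\delta]$, for $\delta\ge1/\mathrm{polylog}\,n$, removes the logarithmic barrier for the average degree of a topic-connected overlay and for the expected fan-out of each node. Under the stated complexity assumptions, the resulting factor $\log\log n$ is optimal, and the barrier for the largest degree remains up to a factor of $\log\log n$.

Two questions are left open. Our upper bounds average over the noise rate, and we have not proved them for every fixed rate; Corollary 1 covers a fixed rate when the optimum is stable under slightly more noise. For constant $\delta$, the smoothed factor for the maximum degree is known only to lie between $\log n/\log\log n$ and $\log n$.

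## References

[1] G. Chockler, R. Melamed, Y. Tock, and R. Vitenberg, "Constructing scalable overlays for pub-sub with many topics," in *PODC*, 2007.

[2] M. Onus and A. W. Richa, "Minimum maximum degree publish-subscribe overlay network design," in *INFOCOM*, 2009.

[3] C. Chen, R. Vitenberg, and H.-A. Jacobsen, "Scaling construction of low fan-out overlays for topic-based publish/subscribe systems," version 1.1, 2010.

[4] D. Angluin, J. Aspnes, and L. Reyzin, "Network construction with subgraph connectivity constraints," *J. Comb. Optim.*, 2015.

[5] J. Hosoda, J. Hromkovič, T. Izumi, H. Ono, M. Steinová, and K. Wada, "On the approximability and hardness of minimum topic connected overlay and its special instances," arXiv:1107.2443.

[6] M. Onus and A. W. Richa, "Parameterized maximum and average degree approximation in topic-based publish-subscribe overlay network design," in *ICDCS*, 2010.

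[7] C. Chen, Y. Tock, and H.-A. Jacobsen, "Overlay design for topic-based publish/subscribe under node degree constraints," in *ICDCS*, 2016.

[8] C. Chen, R. Vitenberg, and H.-A. Jacobsen, "Building fault-tolerant overlays with low node degrees for topic-based publish/subscribe," *IEEE TDSC*, 2022.

[9] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[10] A. Rubinstein and J. Zhao, "Budget-smoothed analysis for submodular maximization," arXiv:2102.05782.

[11] O. Telelis and V. Zissimopoulos, "Absolute o(log m) error in approximating random set covering: An average case analysis," *Inf. Process. Lett.*, 2005.

[12] G. Arpino, D. Dmitriev, and N. Grometto, "Greedy heuristics and linear relaxations for the random hitting set problem," arXiv:2305.05565.

[13] A. A. Benczúr and D. R. Karger, "Approximating s-t minimum cuts in Õ(n²) time," in *STOC*, 1996.

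[14] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *STOC*, 2011; arXiv:1103.0040.

[15] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[16] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, 1961.

[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[18] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, 2012.

[19] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," in *STOC*, 1997.

[20] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *STOC*, 2014.
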